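# The Price of Local Lloyd Steps: A Phase Transition for LocalKMeans on Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalKMeans (Vardhan, Zhu, Ghosh and Mazumdar, 2025) runs $L$ steps of Lloyd's algorithm on each machine between synchronizations. We determine how much separation these steps cost when a mixture of $K$ unit-variance Gaussians in $\mathbb R^d$, with $K$ fixed, is spread over the machines with arbitrary label skew. Suppose a machine holds $n$ points, including at least $\nu\ge0$ from every cluster. Beyond the requirement of centralized Lloyd's, the critical separation is
$$\min\Big\{\Theta(2^L),\ \sqrt{8\log\tfrac{n}{d+\nu}}\Big\}.$$
Above this threshold, a well-initialized LocalKMeans attains the centralized minimax misclustering exponent. Below it, there are two-cluster instances on which the algorithm, started at the true centers, loses a cluster in one round and never recovers it. The base $2$ and the constant $8$ are both sharp. We also show that on arbitrary data one round multiplies the $K$-means cost by at most $(2^L-1)^2$, which is tight up to a constant factor.

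## 1 Introduction

Local steps are the standard way to save communication in federated learning. Their main danger is *client drift*: a machine with atypical data pulls the model toward its own optimum. Drift is well understood for gradient methods, where a small step size controls it (Karimireddy et al., 2020; Woodworth et al., 2020). Lloyd's algorithm (Lloyd, 1982) has no step size, so that theory does not apply.

Vardhan et al. (2025) analyzed Lloyd's algorithm with local steps on mixture models. Their $K$-cluster guarantee assumes that every cluster is spread evenly over the machines. It requires a signal-to-noise ratio (SNR) that grows with $d/n$, and its error bound decays only polynomially in the SNR. They leave two problems open: improving this error, and handling heterogeneous clients. Heterogeneity is central to the federated setting, where a client often sees only a few of the classes (McMahan et al., 2017).

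We solve both problems for Gaussian mixtures. The ratio $d/n$ turns out not to be an obstacle, and high dimension even protects the algorithm. The obstacle is a machine on which some cluster is nearly absent. Each additional local step on such a machine doubles the separation that is needed, up to a ceiling that we identify exactly.

**Notation:** We write $[K]=\{1,\dots,K\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Constants $C,c>0$ may change from line to line. They never depend on the dimension, the sample sizes, the number of machines, the separation or $L$.

### 1.1 Statistical Model

Machine $i\in[m]$ holds $n_i$ points, and $N=\sum_i n_i$. The points are
$$x_j=\theta_{z_j}+w_j,\qquad w_j\overset{iid}{\sim}\mathcal N(0,I_d),\qquad j\in[N].$$
For noise variance $\sigma^2$, divide all lengths by $\sigma$. The labels $z_j\in[K]$ and the allocation of indices to machines are fixed and arbitrary. Let $\Gamma=\min_{k\ne g}\|\theta_k-\theta_g\|$. We assume that $\max_{k,g}\|\theta_k-\theta_g\|\le\lambda\Gamma$ and that each cluster has at least $\alpha N$ points in total.

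Let $\nu_i\ge0$ be the smallest of the $K$ cluster sizes on machine $i$. The *imbalance* of that machine is
$$\kappa_i=\frac{n_i}{d+\nu_i}.$$

**Algorithm 1 (LocalKMeans, round $t+1$).**

1. Every machine sets its local centers to $c^0=\hat\theta^{(t)}$.
2. For $l=1,\dots,L$, it gives each of its points the label $y_j^l$ of the nearest center in $c^{l-1}$, with ties going to the smaller index. It then sets $c_k^l$ to the mean of its *cell* $\{j:y_j^l=k\}$.
3. The server averages the local centers $c_k^L$, weighted by cell size. Thus $\hat\theta_k^{(t+1)}$ is the mean of all points with $y_j^L=k$.

The original description leaves empty cells undefined. We retire a center with an empty local cell until the next broadcast, and the server keeps any center that receives no weight. Our negative results do not depend on the local convention.

We track three errors:

- $\Lambda^{(t)}=\max_k\|\hat\theta_k^{(t)}-\theta_k\|/\Gamma$ is the error of the centers.
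- $A^{(t)}$ is the fraction of points misclustered by the nearest center in $\hat\theta^{(t)}$.
- $B^{(t)}$ is the fraction misclustered by the labels $y^L$ held at the end of round $t$.

**Baseline:** Centralized Lloyd's is the case $L=1$. For fixed $K,\alpha,\lambda$ and $\Gamma^2/(1+d/N)\to\infty$, it reaches error $\exp(-(1+o(1))\Gamma^2/8)$ from a good initialization. This exponent is minimax optimal (Lu and Zhou, 2016; Gao and Zhang, 2022).

### 1.2 Main Contributions

**Two clusters:** Suppose $2^L\ge C\Gamma$ and $C\le\Gamma^2\le(8-\varepsilon)\log\frac n{d+\nu}$. For every such $n,d,\nu$ we give an instance on which, after every round, no center lies within $\Gamma/4$ of $\theta_2$ (Theorem 2.3).

**$K$ clusters:** Assume the centralized condition $\Gamma^2\ge C(1+d/N)$. If either $\Gamma\ge C2^L$ or $\Gamma^2\ge(8+\varepsilon)\max_i\log\kappa_i$, then $A^{(t)}$ reaches $\exp(-(1-\varepsilon)\Gamma^2/8)$ at a linear rate (Theorem 3.4). In particular, under unrestricted heterogeneity the number of local steps one can afford is $\log_2\Gamma\pm O(1)$. With $O(\log \Gamma)$ steps, all $K$ centers can collapse to the grand mean (Proposition 3.6).

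**Arbitrary data:** For every dataset and every allocation, one round multiplies the $K$-means cost by at most $(2^L-1)^2$. The same argument gives a deterministic recovery guarantee (Theorem 3.2).

**Proof Techniques:** We do not use virtual iterates, since under heterogeneity the local centers need not stay near their average. Two other facts replace them. First, a Lloyd step can at most roughly halve the distance from a center to a cluster that another center already serves. This gives the term $2^L$. Second, changing a fraction $u$ of a cell releases about $ud$ units of cost, which a nearly correct labeling cannot supply. This bounds the total motion over any number of steps, and explains why $d$ is added to $\nu$.

### 1.3 Related Works

**Clustering with KMeans:** Kumar and Kannan (2010) and Awasthi and Sheffet (2012) analyze Lloyd's algorithm under spectral conditions, and Theorem 3.2 borrows their use of low rank. Our one-step Lemma C.2 follows the split into oracle error and perturbation used by Lu and Zhou (2016) and Gao and Zhang (2022).

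Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) show that under high noise and dimension, the influence of each point on its own center makes almost every partition a fixed point. Lemma 3.3 turns the same effect into a guarantee. It covers labelings that are not fixed points, cells of any size, and trajectories of any length.

**Unsupervised Distributed Learning:** The closest work is Vardhan et al. (2025), with which we compare in Section 3.1. Dennis et al. (2021) show that heterogeneity can help a different, one-shot algorithm. Holzer et al. (2023) experiment with local Lloyd steps, weighting by cell sizes under the broadcast centers. Garst and Reinders (2023) let the local number of centers vary, and report difficulties when a client uses more centers than it has clusters. We know of no earlier threshold on the number of local Lloyd steps.

**Organization.** Section 2 presents the collapse, and Section 3 the matching guarantee. Proofs are in the appendices.

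## 2 LocalKMeans on 2 clusters

Both sides of the threshold are stated under the same initialization.

**Assumption 2.1 (Initialization).** $\Lambda^{(0)}\le\eta$ for a small constant $\eta>0$. The initial centers may depend on the data.

Let $K=2$ and $a\in(0,1/2]$, and let every machine hold $n$ points. A fraction $1-a$ of the machines are of *type 1*: they hold $n-\nu$ points of cluster 1 and $\nu$ points of cluster 2. On the remaining machines the roles are reversed. Put $\kappa=n/(d+\nu)$, and define
$$\psi(b)=\frac{\varphi(b)}{\bar\Phi(b)},\qquad f(b)=\frac{\psi(b)-\psi(-b)}2 .$$

**Lemma 2.2 (Single-step drift).** Fix $\varepsilon,\delta\in(0,1)$. Suppose $\Gamma$ is sufficiently large and $\Gamma^2\le(8-\varepsilon)\log\kappa$. With probability at least $1-9e^{-\Gamma^2/8}$, a given type 1 machine has the following property. From any two distinct centers whose midpoint is within $b\le(\frac12+\frac\varepsilon{40})\Gamma$ of $\theta_1$, one Lloyd step produces

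- two cells, each containing at least $(1-\delta)\bar\Phi(b)\,n$ points of cluster 1;
- two distinct centers whose midpoint is within $f(b)+\delta$ of $\theta_1$.

**Proof Sketch.** At the first step, about $ne^{-\Gamma^2/8}$ points of cluster 1 fall in the second cell. If this number far exceeds $\nu$, they outweigh the rightful members of the cell. If it far exceeds $d$, their noise averages out. The second center then lands next to the old boundary, so the new boundary is half as far from $\theta_1$.

After about $\log_2\Gamma$ steps the boundary cuts cluster 1 in half. The machine then reports a wrong center with a large weight.

**Theorem 2.3 (Collapse).** Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/40$. There is a constant $C_0$ such that the following holds whenever
$$\Gamma\ge C_0,\qquad 2^L\ge C_0\Gamma,\qquad \Gamma^2\le(8-\varepsilon)\log\kappa .$$
With probability at least $1-e^{-\Gamma^2/10}$, for every initialization satisfying Assumption 2.1 and every $t\ge1$,
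$$\min_{k}\|\hat\theta_k^{(t)}-\theta_2\|\ge\frac\Gamma4,\qquad B^{(t)}\ge\frac15,\qquad A^{(t)}\ge \exp\Big(-\frac{(a+\varepsilon)^2\Gamma^2}2\Big).$$
These bounds also hold after swapping the names of the two labels.

The last bound shows that reassigning points to the aggregated centers retains at most about a fraction $4a^2$ of the optimal exponent.

## 3 LocalKMeans on K clusters

We first show that drift can never be faster than in Section 2. On a given machine, let $r_l(v)$ be the distance from $v\in\mathbb R^d$ to the nearest unretired center in $c^l$.

**Lemma 3.1 (Halving).** If center $g$ is not retired after step $l+1$, then for every $v$,
$$\|v-c_g^l\|\le2\|v-c_g^{l+1}\|+r_l(v).$$

*Proof.* Let $c_k^l$ be nearest to $v$. The Voronoi region of $c_g^l$ is convex, so it contains $c_g^{l+1}$. Hence
$$\|c_g^{l+1}-c_g^l\|\le\|c_g^{l+1}-c_k^l\|\le\|c_g^{l+1}-v\|+r_l(v).$$
The triangle inequality finishes the proof. ∎

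Let $\mathrm{Cost}(c)=\sum_j\min_k\|x_j-c_k\|^2$. Let $W_i$ be the matrix with rows $x_j-\theta_{z_j}$ for the points of machine $i$. Let $V_i$ be the sum of its $2K$ largest squared singular values, and let $V=\sum_iV_i$.

**Theorem 3.2 (Arbitrary data).** The following hold for every dataset and every allocation, with no assumption on the noise.

1. $\mathrm{Cost}(\hat\theta^{(t+1)})\le(2^L-1)^2\,\mathrm{Cost}(\hat\theta^{(t)})$.
2. If $\Gamma\ge400\cdot2^L\sqrt{V/(\alpha N)}$ and $\Lambda^{(0)}\le1/4$, then $\Lambda^{(t)}\le1/4$ and $A^{(t)}\le64V/(N\Gamma^2)$ for all $t$.

For $L=1$, part 1 is the monotonicity of Lloyd's algorithm. To see that its order is tight, apply Theorem 2.3 with $d=1$, $a=1/2$ and $\Gamma=2^L/C_0$. One round from the true centers raises the cost from $O(N)$ to $\Omega(4^LN)$.

The next lemma holds for every $L$. For a labeling $y$, let $e(y)$ be the number of points with $y_j\ne z_j$.

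**Lemma 3.3 (Single-round stability).** Fix $K$, $\lambda$ and $\gamma\in(0,1/10]$, and let $p=e^{-(1-\gamma)\Gamma^2/8}$. Suppose $\Gamma\ge C$, and consider a machine with $n$ points and imbalance $\kappa$. There are a random variable $Y\ge0$ and an event $\mathcal B$ with
$$\mathbb EY\le Cnp,\qquad \mathbb P(\mathcal B)\le Ce^{-c(d+\Gamma^2)}$$
such that outside $\mathcal B$, for every starting labeling $y^1$ and every $L$,
$$e(y^L)\le C(1+\Gamma^2\kappa)\,\big(e(y^1)+Y\big).$$

**Proof Sketch.** If $\nu\gg d/\Gamma^2$, the machine can estimate every center by itself and its errors contract. Otherwise some local centers may be far from the truth, and we follow the cost instead. Replacing a cell $S$ by $S'$ lowers the cost by at least about $d|S\triangle S'|/|S|$. These amounts add up along the trajectory, and symmetric difference obeys the triangle inequality. We thus obtain an inequality involving only the first and last labelings. A Chernoff bound and a sum over pairs of labelings then control the error, without counting trajectories.

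**Theorem 3.4 (Final Error).** Fix $K,\alpha,\lambda$ and $\varepsilon\in(0,1)$. There are constants $\eta\in(0,\varepsilon]$ and $C_0,c_0>0$ with the following property. Suppose $\Gamma^2\ge C_0(1+d/N)$, and suppose that
$$\text{(a)}\quad\Gamma\ge C_0\,2^L\qquad\text{or}\qquad\text{(b)}\quad\Gamma^2\ge(8+\varepsilon)\max_i\log\kappa_i .$$
With probability at least $1-e^{-c_0\Gamma^2}$, for every initialization satisfying Assumption 2.1 and every $t\ge1$,
$$\Lambda^{(t)}\le\eta,\qquad B^{(t)}\le\varepsilon,\qquad A^{(t)}\le2^{1-t}+\exp\Big(-(1-\varepsilon)\frac{\Gamma^2}8\Big).$$

**Remark 3.5 (Weaker initialization).** It suffices to have $\Lambda^{(0)}\le\frac12-\varepsilon$ if the first round uses a single step. To see this, apply Lemma C.1 with all the data on one machine. Since $V\le2K\|W\|_{\rm op}^2=O(N+d)$ with probability at least $1-e^{-N/2}$, we get $\Lambda^{(1)}\le\eta$ for large $C_0$.

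When both (a) and (b) fail, even the aggregated centers can miscluster most of the data.

**Proposition 3.6 (Total collapse).** Let $K\ge4$ be even, $d=1$ and $\theta_k=(k-\frac{K+1}2)\Gamma$. Let machine $k\in[K]$ hold $n$ points, all from cluster $k$, and start at the true centers. There is $C=C(K)$ such that the following holds if $\Gamma\ge C$ and $L\ge C\log\Gamma$. With probability tending to $1$ as $n\to\infty$, for all $t\ge1$ every center lies within $O_K(1)$ of the origin, and
$$A^{(t)}\ge1-2/K-e^{-\Gamma^2/32}$$
under every renaming of the labels.

### 3.1 Comparisons to Baselines

For fixed $K,\alpha,\lambda$, the squared SNR of Vardhan et al. (2025) is of order $r^2=\Gamma^2/(1+d/N)$. Their $K$-cluster theorem assumes $\nu_i=\Omega(n)$, $n=\Omega(\log m)$ and $r^2=\Omega(\max\{1,d/n\})$. Its error bound contains the term $\max\{1,d/n\}/r^2$.

Their balance assumption gives $\kappa_i=O(1)$, so condition (b) holds automatically. Theorem 3.4 then removes the conditions on $m$ and $d/n$ and gives the optimal exponent. It continues to do so when clusters are exponentially rare on some machines, or absent from them.

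Their result allows sub-Gaussian noise and also bounds the labels in the middle of a round. Our optimal exponent is for Gaussian noise and for the labels obtained right after synchronization. For general noise, Theorem 3.2 applies without any balance assumption.

Compared with centralized Lloyd's, the entire price of local steps is thus the requirement "(a) or (b)". Theorem 2.3 shows that, already for $K=2$, condition (a) is sharp up to the constant $C_0$ and condition (b) is sharp up to $\varepsilon$.

## 4 Conclusion

Under label skew, each local Lloyd step doubles the required separation until it reaches $\sqrt{8\log(n/(d+\nu))}$, and further steps cost nothing more. One consequence is that giving a skewed client more data can break the algorithm. Another is a simple safeguard. A machine can split its points into fixed blocks of size at most $d\,e^{\Gamma^2/9}$, run the local steps on each block, and add up the resulting sums and counts. Communication is unchanged, and Theorem 3.4 applies for every $L$.

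We have not optimized the dependence on $K,\alpha,\lambda$. Whether the weights of Holzer et al. (2023) prevent collapse for all $L$ remains open.

## A Technical Lemmas

We freely use Gaussian concentration for Lipschitz functions, $\chi^2$ tail bounds, and $\mathbb E\|W\|_{\rm op}\le\sqrt n+\sqrt d$ for an $n\times d$ standard Gaussian matrix $W$.

**Lemma A.1 (Subset sums).** Let $v_1,\dots,v_n\in\mathbb R^d$ be random vectors such that each sum $\sum_{j\in S}v_j$ is $\mathcal N(0,\sigma_S^2I_d)$ with $\sigma_S^2\le|S|$. With probability at least $1-e^{-x}$, every set $S$ of size $s\ge1$ satisfies
$$\Big\|\sum_{j\in S}v_j\Big\|^2\le s\big(2d+8s\log(en/s)+4x\big).$$

*Proof.* For fixed $S$, the norm exceeds $\sqrt s(\sqrt d+u)$ with probability at most $e^{-u^2/2}$. Take $u^2=4s\log(en/s)+2x$. There are at most $(en/s)^s$ sets of size $s$, so the total failure probability is at most $e^{-x}\sum_{s\ge1}e^{-s}\le e^{-x}$. ∎

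**Lemma A.2 (Relative VC inequality; see Boucheron et al., 2005, Theorem 5.1).** Let $P_n$ be the empirical measure of $n$ independent samples from $P$, and consider a class of sets with shatter function $\mathbb S$. Put $u=(\log\mathbb S(2n)+x)/n$. With probability at least $1-8e^{-x}$, every set $G$ in the class satisfies
$$|P_n(G)-P(G)|\le C\big(\sqrt{uP(G)}+u\big).$$

For $g\sim\mathcal N(0,1)$ we have $\psi(b)=\mathbb E[g\mid g>b]$ and $\psi'(b)=1-\mathrm{Var}(g\mid g>b)\in(0,1)$. Also $\psi(0)<1$. Hence $f$ is odd and increasing, and for an absolute constant $\vartheta<1$,
$$f(b)\le\tfrac{b+1}2\quad(b\ge0),\qquad f(b)\le\vartheta b\quad(0\le b\le3).\tag{1}$$

## B Proofs for Section 2

Almost surely, no two disjoint nonempty sets of data points have the same mean. The two centers are therefore distinct whenever both cells are nonempty.

### B.1 Proof of Lemma 2.2

Translate so that $\theta_1=0$. Let $P=\mathcal N(0,I_d)$, and let $\hat P$ be the empirical measure of the $n'=n-\nu\ge(1-1/\kappa)n$ points of cluster 1. Put
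$$\tau=\frac{\log(e\kappa)}\kappa,\qquad T=\sqrt{2\log(1/\tau)}.$$
For large $\Gamma$ we have $\nu\le n\tau$, $\ d\log(en/d)\le n\tau$, $\ \Gamma^2/8\le n\tau$ and $\Gamma\le3T$.

Apply Lemma A.2 to intersections of two half-spaces, for which $\log\mathbb S(2n')\le Cd\log(en/d)$. Apply Lemma A.1 to the noise vectors. Take $x=n\tau$ in both. With probability at least $1-9e^{-\Gamma^2/8}$:

- **(i)** $|\hat P(G)-P(G)|\le C(\sqrt{\tau P(G)}+\tau)$ for every such intersection $G$.
- **(ii)** The sum of any $O(n\tau)$ data points has norm $O(n\tau T)$.

Let $H$ be a half-space with $P(H)\ge\tau$, and let $v$ be a unit vector. Write $[\cdot]_T$ for clipping to $[-T,T]$. Integrating (i) over the sets $H\cap\{\pm\langle v,x\rangle>u\}$ for $0\le u\le T$ gives
$$\big|(\hat P-P)\big([\langle v,x\rangle]_T\mathbf 1_H\big)\big|\le CT\sqrt{\tau P(H)}.$$
By (i), each of the sets $\{\pm\langle v,x\rangle>T\}$ contains $O(n\tau)$ points of cluster 1. By (ii), removing the clipping changes the empirical term by $O(\tau T)$. It changes the population term by $O(\tau)$. The $\nu$ points of cluster 2 are also covered by (ii). Summing over all points of the machine, we obtain
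$$\Big\|\frac1{n'}\sum_{x_j\in H}x_j-P(x\mathbf 1_H)\Big\|\le CT\sqrt{\tau P(H)},\qquad\Big|\frac{\#\{j:x_j\in H\}}{n'}-P(H)\Big|\le C\sqrt{\tau P(H)}.$$

Now let $H$ be either side of the bisector of the two centers. The bisector is $\{\langle u,x\rangle=b'\}$ for a unit vector $u$ and some $|b'|\le b$. As $\Gamma\to\infty$,
$$\log\frac1{P(H)}\le(1+o(1))\Big(1+\frac\varepsilon{20}\Big)^2\Big(1-\frac\varepsilon8\Big)\log\kappa\le(1-c)\log\frac1\tau$$
for some $c=c(\varepsilon)>0$. By (i), $\hat P(H)=(1+O(\tau^{c/2}))P(H)$. Since $P(H)\ge\bar\Phi(b)$, the first claim follows.

The population means of the two sides are $\psi(b')u$ and $-\psi(-b')u$, and both have norm at most $\Gamma\le 3T$. The empirical means differ from them by $O(T\tau^{c/2})\le\delta$. The new midpoint therefore has norm at most $|f(b')|+\delta\le f(b)+\delta$. ∎

### B.2 Proof of Theorem 2.3

Choose $\delta$ small in terms of $\varepsilon$, and then $C_0$ large. Call a type 1 machine *good* if it has the property in Lemma 2.2. By Markov's inequality, all but a fraction $\delta$ of the type 1 machines are good, except with probability $9e^{-\Gamma^2/8}/\delta$. Since $d\le N$, the full noise matrix has $\|W\|_{\rm op}\le3\sqrt N$, except with probability $e^{-N/2}$. As $N\ge\kappa\ge e^{\Gamma^2/8}$, both events hold with the stated probability.

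We show by induction that the broadcast centers are distinct and that their midpoint is within $(\frac12+\eta)\Gamma$ of $\theta_1$. This holds initially.

**Local steps.** On a good machine, let $b_l$ be the distance from $\theta_1$ to the midpoint of $c^l$. Lemma 2.2 and (1) give $b_{l+1}\le f(b_l)+\delta\le b_l/2+1$. So the lemma applies at every step, and $b_l\le3$ for $l\ge l_0=\lceil\log_2\Gamma\rceil$. The second part of (1) then gives
$$b_{L-1}\le3\vartheta^{L-1-l_0}+\frac{\delta}{1-\vartheta}\le C\delta .$$
Each final cell on a good machine thus contains at least $(\frac12-C\delta)n$ points of cluster 1.

**Aggregation.** Whatever happens on the other machines, each global cell contains at least $sN$ points of cluster 1, where $s=\frac{1-a}2-C\delta\ge\frac15$. This proves the bound on $B^{(t)}$.

Suppose global cell $k$ contains $u_kN$ points of cluster 2, and that these form a fraction $\pi_k$ of the cell. Then $u_1+u_2\le a+\delta$ and $\pi_k\le u_k/(u_k+s)$. The function $u\mapsto u/(u+s)$ is increasing and concave, so
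$$\pi_k\le\frac{2a}{1+a}+C\delta\le\frac23+C\delta,\qquad\frac{\pi_1+\pi_2}2\le a+C\delta .$$
The mean noise of a cell has norm at most $3\sqrt N/\sqrt{N/5}<7$. Hence the new center $k$ is within distance $7$ of $\theta_1+\pi_k(\theta_2-\theta_1)$.

Both centers are therefore at least $\Gamma/4$ from $\theta_2$, and their midpoint is within $(a+\eta)\Gamma$ of $\theta_1$. This completes the induction. Finally, applying Lemma 2.2 to these centers gives
$$A^{(t)}\ge(1-a)(1-\delta)^2\,\bar\Phi\big((a+\eta)\Gamma\big)\ge e^{-(a+\varepsilon)^2\Gamma^2/2}.\qquad∎$$

## C Proofs for Section 3

For the dataset under discussion, write $X=\Theta+W$, with one row per point. For a labeling $y$, let $S_g(y)$ be its cells and $c_g(y)$ their means. Let $P_y$ be the orthogonal projection onto the span of the cell indicators. Define
$$F(y)=\|(I-P_y)X\|_F^2,\qquad Q(y)=\|(I-P_y)\Theta\|_F^2,\qquad\ell(y)=\sum_j\|\theta_{y_j}-\theta_{z_j}\|^2 .$$
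Here $F$ is the $K$-means cost of the labeling, which Lloyd steps do not increase. We also have $Q(y)\le\ell(y)$ and $\Gamma^2e(y)\le\ell(y)\le\lambda^2\Gamma^2e(y)$.

### C.1 Proof of Theorem 3.2

**Part 1.** Iterate Lemma 3.1 with $v=x_j$ and $g=y_j^L$. Since $\|x_j-c_g^{L-1}\|=r_{L-1}(x_j)$, we get
$$\|x_j-c^0_{y_j^L}\|\le\sum_{l=0}^{L-1}2^l\,r_l(x_j).$$
On each machine, $\sum_jr_l(x_j)^2$ is nonincreasing in $l$. Minkowski's inequality therefore gives
$$\sum_j\|x_j-c^0_{y_j^L}\|^2\le(2^L-1)^2\,\mathrm{Cost}(c^0).$$
Replacing $c^0$ by the means of the global cells can only lower the left side, and so can reassigning the points.

**Part 2.** This follows by induction from the next lemma with $\omega=1/2$.

**Lemma C.1.** Suppose $\Lambda^{(t)}\le(1-\omega)/2$ with $\omega\in(0,1]$. In the next round, on machine $i$,
$$\sqrt{\ell(y^1)}\le4\sqrt{V_i}/\omega,\qquad\sqrt{\ell(y^L)}\le14\cdot2^L\sqrt{V_i}/\omega^2 .$$
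Moreover, $\Lambda^{(t+1)}\le22\cdot2^L\omega^{-2}\sqrt{V/(\alpha N\Gamma^2)}$ whenever the right side is at most $1$.

*Proof.* We use that $|\langle W_i,M\rangle|\le\sqrt{V_i}\|M\|_F$ for matrices $M$ of rank at most $2K$. If $z_j=k$ and $y_j^1=g\ne k$, then
$$2\langle w_j,c_g^0-c_k^0\rangle\ge\|\theta_k-c_g^0\|^2-\|\theta_k-c_k^0\|^2\ge\omega\|\theta_g-\theta_k\|^2 .$$
The matrix with rows $c^0_{y_j^1}-c^0_{z_j}$ has rank at most $K$ and Frobenius norm at most $2\sqrt{\ell(y^1)}$. Summing over $j$ gives $\omega\ell(y^1)\le4\sqrt{V_i\,\ell(y^1)}$, which is the first bound.

Let $R_l=\|P_{y^l}X-\Theta\|_F$. Then $R_1^2\le\ell(y^1)+V_i$, so $R_1\le5\sqrt{V_i}/\omega$. Also
$$F(y^l)=\|W_i\|_F^2-2\langle W_i,P_{y^l}X-\Theta\rangle+R_l^2 .$$
So $F(y^l)\le F(y^1)$ implies $(R_l-\sqrt{V_i})^2\le(R_1+\sqrt{V_i})^2$, and hence $R_l\le7\sqrt{V_i}/\omega$.

Now suppose $g=y_j^L\ne z_j$, and iterate Lemma 3.1 with $v=\theta_{z_j}$:
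$$\omega\|\theta_g-\theta_{z_j}\|\le\|v-c_g^0\|-r_0(v)\le\sum_{l=1}^L2^l\,\|\theta_{z_j}-c^l_{y_j^l}\| .$$
Minkowski's inequality gives $\omega\sqrt{\ell(y^L)}\le\sum_{l=1}^L2^lR_l$, which yields the second bound.

Finally, let $\ell$ be the sum of $\ell(y^L)$ over all machines. Under the stated condition $\ell\le\alpha N\Gamma^2/2$, so each global cell $S$ has at least $\alpha N/2$ points. By Cauchy–Schwarz, its mean is within $(\sqrt\ell+\sqrt V)/\sqrt{|S|}$ of the corresponding true center. ∎

### C.2 Error of Centers and Error in Labels

Fix $\gamma$ and $p$ as in Lemma 3.3. Consider $n$ points from the Gaussian model, with at least $\nu\ge1$ in every cluster. Let $\bar\theta_k$ be the empirical mean of the true cluster $k$, and define
$$\rho=\frac d{\nu\Gamma^2},\qquad\xi(c)=\max_k\frac{\|c_k-\bar\theta_k\|}\Gamma .$$

**Lemma C.2.** There are $\eta_0>0$ and $C$, depending only on $\gamma,K,\lambda$, and a random variable $M\ge np$ with $\mathbb EM\le(K+1)np$, such that the following holds. Let $\Gamma\ge1$, $\eta\le\eta_0$ and $\rho\le\eta^2/16$. With probability at least $1-(K+1)e^{-\eta^2(d+\Gamma^2)/64}$:

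1. $\|\bar\theta_k-\theta_k\|\le\eta\Gamma/2$ for all $k$.
2. For all centers $c$ with $\xi(c)\le2\eta$, the nearest-center labeling $y$ has $e(y)\le C(M+\rho\nu\,\xi(c)^2)$.
3. For all labelings $y$ with $u=e(y)/\nu\le1/2$, we have $\xi(c(y))^2\le Cu\,(u+\rho+np/\nu)$.

*Proof.* Since $\sqrt{d/\nu}\le\eta\Gamma/4$, part 1 fails with probability at most $Ke^{-\eta^2\nu\Gamma^2/32}$. Here $\nu\Gamma^2\ge(d+\Gamma^2)/2$.

The residuals $\tilde w_j=x_j-\bar\theta_{z_j}$ are independent of all the $\bar\theta_k$. Apply Lemma A.1 to them with $x=d+\Gamma^2$. Since $s\log(en/s)\le s\Gamma^2+ne^{-\Gamma^2}$, every set $S$ satisfies
$$\Big\|\sum_{j\in S}\tilde w_j\Big\|^2\le12|S|\,\big(d+|S|\Gamma^2+np\big).\tag{2}$$

For part 2, put $D_{kg}=\|\bar\theta_g-\bar\theta_k\|$, which is at least $(1-\eta)\Gamma$ by part 1. Call a point $j$ of cluster $k$ *marginal* if
$$\langle\tilde w_j,\bar\theta_g-\bar\theta_k\rangle\ge(1-\gamma/2)\,\Gamma D_{kg}/2\quad\text{for some }g\ne k .$$
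By independence, this has probability at most $Kp$. Let $M$ be $np$ plus the number of marginal points.

Write $\xi=\xi(c)$. If a point $j$ of cluster $k$ is assigned to $g\ne k$, then
$$\langle\tilde w_j,c_g-c_k\rangle\ge\tfrac12D_{kg}(D_{kg}-2\xi\Gamma)\ge\tfrac12(1-5\eta)\Gamma D_{kg}.$$
If $j$ is not marginal and $\eta_0\le\gamma/20$, it follows that
$$\big\langle\tilde w_j,(c_g-\bar\theta_g)-(c_k-\bar\theta_k)\big\rangle\ge\gamma\Gamma^2/16 .$$
Suppose there are $s$ such points for the pair $(k,g)$. Summing over them and using (2) gives $s\le C\xi^2(d/\Gamma^2+s+np)$. For small $\eta_0$, the term $C\xi^2s$ is at most $s/2$. Since $d/\Gamma^2=\rho\nu$, summing over pairs proves part 2.

For part 3, each cell has at least $\nu/2$ points. It is obtained from a true cluster, whose residuals sum to zero, by adding and removing at most $e=e(y)$ points. By (2),
$$\|c_g(y)-\bar\theta_g\|\le\frac2\nu\Big(2\lambda\Gamma e+2\sqrt{12e\,(d+e\Gamma^2+np)}\Big).$$
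Squaring proves the claim. ∎

### C.3 Single-Round Stability (Proof of Lemma 3.3)

Let $\nu$ be the smallest cluster size on the machine, and let $C_2$ be a large constant.

#### When $\nu\ge C_2d/\Gamma^2$

Apply Lemma C.2 to this machine with $\eta=\eta_0$. Let $\mathcal B$ be its failure event, and let $Y=M$. Suppose $e(y^l)\le\beta\nu$ and $M\le\beta\nu$ for a small constant $\beta$. Since $\rho\le1/C_2$, parts 3 and 2 give
$$e(y^{l+1})\le CM+C^2\rho(2\beta+\rho)\,e(y^l)\le CM+\tfrac12e(y^l).$$
If $e(y^1)+2CM\le\beta\nu$, induction therefore gives $e(y^L)\le e(y^1)+2CM$. Otherwise,
$$e(y^L)\le n\le\frac n{\beta\nu}\big(e(y^1)+2CM\big).$$
Since $n/\nu\le2\Gamma^2\kappa$ in this case, the lemma follows.

#### When $\nu<C_2d/\Gamma^2$

Now $\nu\le d$ for large $\Gamma$, so it suffices to prove
$$e(y^L)\le C(1+n\Gamma^2/d)\,\big(e(y^1)+Y\big).\tag{3}$$
Choose $\delta>0$ so that $h=\sqrt{8\delta}$ satisfies $h\le1/3$ and $(1-3h)(1-10\delta)\ge1-\gamma/2$. Then choose $\beta>0$ small in terms of $\delta,K,\lambda$.

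**Two easy cases.** If $np>\beta d/\Gamma^2$, then (3) holds with $Y=np$, because $e(y^L)\le n$.

Suppose next that $d<2\Gamma^2/\beta$. Let $\mathcal B$ be the event that two clusters present on the machine have empirical means closer than $(1-\gamma/2)\Gamma$. Then
$$\mathbb P(\mathcal B)\le K^2e^{-\gamma^2\Gamma^2/16}\le Ce^{-c(d+\Gamma^2)}.$$
Set $Y=0$ on $\mathcal B$. Outside $\mathcal B$, let $Y$ count the points whose own cluster mean is not strictly the nearest. Residuals are independent of the means, so $\mathbb EY\le Knp$. Outside $\mathcal B$, if $e(y^1)+Y=0$ then no label ever changes. Otherwise $e(y^1)+Y\ge1$, and (3) follows from $n\le(2/\beta)\,n\Gamma^2/d$.

It remains to treat the case $np\le\beta d/\Gamma^2$ and $d\ge2\Gamma^2/\beta$. Put
$$s=\lfloor\beta d/\Gamma^2\rfloor\ge\frac{\beta d}{2\Gamma^2},\qquad\mathcal Y=\{y:e(y)\le s\}.$$
Since $\sum_ye^{-\Gamma^2e(y)}\le(1+Ke^{-\Gamma^2})^n\le e^{np}$, we have $|\mathcal Y|\le e^{\Gamma^2s+np}\le e^{2\beta d}$.

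**Step 1: the good event.** Let $\mathrm{rk}(y)$ be the number of nonempty cells of $y$. We require the following for all $y,y'\in\mathcal Y$ and all $g$ such that $S=S_g(y)$ and $S'=S_g(y')$ are nonempty:
$$\big|F(y)-\|W\|_F^2+d\,\mathrm{rk}(y)\big|\le\delta d,\tag{4}$$
$$\|c_g(y')-c_g(y)\|^2\ge(1-\delta)\,d\,\frac{|S\triangle S'|}{|S||S'|}.\tag{5}$$

For (4), expand
$$F(y)-\|W\|_F^2=Q(y)+2\langle W,(I-P_y)\Theta\rangle-\|P_yW\|_F^2 .$$
The first term is at most $\lambda^2\beta d\le\delta d/3$. The second is a centered Gaussian with variance $4Q(y)\le d$. The third is $\chi^2$ with $d\,\mathrm{rk}(y)$ degrees of freedom.

For (5), the difference $c_g(y')-c_g(y)$ is Gaussian with covariance $\frac{|S\triangle S'|}{|S||S'|}I_d$. A noncentral $\chi^2$ variable stochastically dominates the central one, so the usual lower tail bound applies.

Each requirement thus fails with probability at most $Ce^{-c\delta^2d/K}$, with $c$ absolute. Let $\mathcal B$ be the event that some requirement fails. For small $\beta$, a union bound over at most $e^{4\beta d}$ pairs gives $\mathbb P(\mathcal B)\le Ce^{-cd}$. This suffices because $d\ge\Gamma^2$.

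**Step 2: reduction to the endpoints.** A *descent step* from $y$ to $y'$ relabels any set of points, moving each to a nonempty cell of $y$ whose mean is no farther away than the mean of its current cell. Lloyd steps are descent steps. The bias–variance decomposition within each new cell gives
$$F(y)-F(y')\ge\sum_{g:S_g(y')\ne\emptyset}|S_g(y')|\,\|c_g(y')-c_g(y)\|^2 .$$

Work outside $\mathcal B$. Take a path of descent steps of any length that stays in $\mathcal Y$, with first labeling $y$, last labeling $y'$ and cells $S_g^l$. Put
$$J=\sum_l\ \sum_{g:S_g^{l+1}\ne\emptyset}\frac{|S_g^l\triangle S_g^{l+1}|}{|S_g^l|}.$$
By (5) and (4),
$$(1-\delta)\,dJ\le F(y)-F(y')\le2\delta d-d\big(\mathrm{rk}(y)-\mathrm{rk}(y')\big).$$
Descent steps create no new cells. This inequality shows that no cell becomes empty either, and that $J\le3\delta$. In particular, $|S_g^l|\le e^{3\delta}|S_g(y)|$ along the path. Define
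$$D(y,y')=\sum_{g:S_g(y)\ne\emptyset}\frac{|S_g(y)\triangle S_g(y')|}{|S_g(y)|}.$$
The triangle inequality for symmetric differences gives $D(y,y')\le e^{3\delta}J\le4\delta$. It follows that
$$F(y)-F(y')\ge(1-4\delta)\,d\,D(y,y').\tag{6}$$
Call a pair $(y,y')$ *close* if the two labelings use the same labels and $D(y,y')\le4\delta$. We have shown that the endpoints of the path are close and satisfy (6).

**Step 3: the probability of (6).** Fix a close pair, and abbreviate $D=D(y,y')$, $Q=Q(y)$ and $Q'=Q(y')$. Let $H=P_{y'}-P_y$, so that $F(y)-F(y')=\mathrm{tr}(X^\top HX)$ and $\mathrm{tr}\,H=0$. Writing $S_g,S_g'$ for the nonempty cells,
$$\|H\|_F^2\le2\sum_g\Big(1-\frac{|S_g\cap S_g'|^2}{|S_g||S_g'|}\Big)\le2D,\qquad\text{so}\quad\|H\|_{\rm op}\le h .$$
Also $\mathrm{tr}(\Theta^\top H\Theta)=Q-Q'$ and $\|H\Theta\|_F\le\sqrt Q+\sqrt{Q'}$.

For $g\sim\mathcal N(u,1)$ and $|\mu|\le h$,
$$\log\mathbb Ee^{\mu g^2/4}=-\frac12\log\Big(1-\frac\mu2\Big)+\frac{\mu u^2/4}{1-\mu/2}\le\frac{\mu(1+u^2)}4+(1+h)\mu^2\Big(\frac1{16}+\frac{u^2}8\Big).$$
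Diagonalize $H$, apply this bound to each of the $nd$ resulting coordinates, and use Markov's inequality:
$$\log\mathbb P\big((6)\text{ holds}\big)\le\frac{Q-Q'}4+\frac{1+h}8\Big((\sqrt Q+\sqrt{Q'})^2+dD\Big)-\frac{1-4\delta}4\,dD .$$
The terms in $dD$ have a nonpositive sum. Since $(\sqrt Q+\sqrt{Q'})^2\le(1+h)Q'+(1+1/h)Q$, the right side is at most $-(1-3h)Q'/8+Q/h$.

To bound $Q'$ from below, write
$$Q'=\ell(y')-\sum_g\frac1{|S_g'|}\Big\|\sum_{j\in S_g'}(\theta_{z_j}-\theta_g)\Big\|^2 .$$
Split each inner sum over $S_g'\cap S_g$ and $S_g'\setminus S_g$, and apply Cauchy–Schwarz to both parts. Closeness gives $|S_g'\setminus S_g|\le5\delta|S_g'|$, so $Q'\ge(1-10\delta)\ell(y')-2\ell(y)$. By the choice of $\delta$, there is a constant $C_3$ such that
$$\mathbb P\big((6)\text{ holds}\big)\le\exp\Big(-\big(1-\tfrac\gamma2\big)\frac{\Gamma^2e(y')}8+C_3\Gamma^2e(y)\Big).\tag{7}$$

**Step 4: summing over pairs.** Define
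$$Z=\sum_{(y,y')\text{ close}}\mathbf 1\{(6)\text{ holds}\}\exp\Big(\frac{\gamma\Gamma^2e(y')}{16}-(C_3+1)\Gamma^2e(y)\Big),\qquad Y=\log Z .$$
The pair $(z,z)$ contributes $1$, so $Y\ge0$. By (7),
$$\mathbb EZ\le\sum_{y,y'}e^{-\Gamma^2e(y)}p^{e(y')}\le(1+Kp)^{2n},$$
and Jensen's inequality gives $\mathbb EY\le2Knp$. Each term of $Z$ is at most $e^Y$. Hence, outside $\mathcal B$, the endpoints of every descent path in $\mathcal Y$ satisfy
$$e(y')\le C_4\big(e(y)+Y\big)\tag{8}$$
for a constant $C_4\ge1$.

**Step 5: the trajectory stays in $\mathcal Y$.** If $C_4(e(y^1)+Y)\ge s$, then (3) follows from $e(y^L)\le n$ and $s\ge\beta d/(2\Gamma^2)$.

Otherwise $e(y^1)<s$. Suppose some Lloyd step produces at least $s$ errors, and take the first such step. Perform its relabelings one at a time without updating the means, and stop when there are exactly $s$ errors. This truncated step is a descent step. We obtain a descent path in $\mathcal Y$ that ends with $s$ errors, contradicting (8). So the whole trajectory lies in $\mathcal Y$, and (8) proves (3). ∎

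### C.4 Final Statistical Error (Proof of Theorem 3.4)

Take $\gamma=\varepsilon/40$, and put
$$\bar p=e^{-(1-2\gamma)\Gamma^2/8},\qquad q=e^{-c(d+\Gamma^2)/2},$$
with $c$ from Lemma 3.3. Below, $C$ does not depend on $\eta$ or $C_0$. We choose $\eta\le\min\{\eta_0,\varepsilon,1/4\}$ small, and then $C_0$ large.

Call machine $i$ *skewed* if $(8+\varepsilon)\log\kappa_i>\Gamma^2$. Such a machine has $n_i\ge d\,e^{\Gamma^2/9}$. If one exists, then (b) fails, so (a) holds.

**Events.** Apply Lemma C.2 to all $N$ points with $\nu=\lceil\alpha N\rceil$, so that $\rho\le d/(\alpha N\Gamma^2)\le1/(\alpha C_0)$. Apply Lemma 3.3 to every machine, obtaining $Y_i$ and $\mathcal B_i$. With probability at least $1-e^{-c_0\Gamma^2}$, the conclusions of Lemma C.2 hold and
$$M\le N\bar p,\qquad\sum_iY_i\le N\bar p,\qquad\sum_in_i\mathbf 1_{\mathcal B_i}\le Nq,\qquad\sum_{i\text{ skewed}}V_i\le CN .$$
The first three bounds follow from Markov's inequality. For the last, $V_i\le2K\|W_i\|_{\rm op}^2$, and $(\sum_{i\text{ skewed}}\|W_i\|_{\rm op}^2)^{1/2}$ is a $1$-Lipschitz function of the noise with mean $O(\sqrt N)$. The failure probability is thus at most $e^{-N/2}$, and $N\ge e^{\Gamma^2/9}$ if the sum is nonempty. None of these events depends on the round or on the initialization.

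**One round.** Suppose $\Lambda^{(t)}\le\eta$, so that $\xi_t=\xi(\hat\theta^{(t)})\le2\eta$. Part 2 of Lemma C.2 gives
$$A^{(t)}\le C(\bar p+\rho\,\xi_t^2).\tag{9}$$
We bound $B^{(t+1)}$ in two ways. Summing Lemma 3.3 over all machines, with $\kappa_i\le N/d$, gives
$$B^{(t+1)}\le\frac C\rho\big(A^{(t)}+\bar p\big)+q.\tag{10}$$
Using Lemma C.1 on the skewed machines and Lemma 3.3 on the others gives
$$B^{(t+1)}\le CG\big(A^{(t)}+\bar p\big)+q+\frac C{C_0^2},\qquad G=1+\Gamma^2\min\Big\{\frac Nd,\ e^{\Gamma^2/(8+\varepsilon)}\Big\}.\tag{11}$$

**The centers stay accurate.** We have $G\rho\le C$. Also $G\bar p\to0$ as $\Gamma\to\infty$, because $(1-2\gamma)/8>1/(8+\varepsilon)$. For large $C_0$, substituting (9) into (11) gives
$$B^{(t+1)}\le C\eta^2\le\min\{\varepsilon,\alpha/2\}.$$
We may also assume $\rho+p\le\eta^2$. Part 3 of Lemma C.2 then gives
$$\xi_{t+1}^2\le C\eta^2B^{(t+1)}\le C\eta^4\le\eta^2/4.\tag{12}$$
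Together with part 1, this shows $\Lambda^{(t+1)}\le\eta$. By induction, (9)–(12) hold in every round.

**Unrolling the recursion.** Apply (9) at time $t+1$, then the first inequality of (12), then (10). The factor $\rho$ in (9) cancels the factor $1/\rho$ in (10):
$$A^{(t+1)}\le C\bar p+C\eta^2\big(A^{(t)}+\bar p+\rho q\big)\le\tfrac12A^{(t)}+C\bar p+\rho q .$$
For large $\Gamma$ we have, uniformly in $d$,
$$N\rho q\le\frac d{\alpha\Gamma^2}\,e^{-c(d+\Gamma^2)/2}\le\frac18 .$$
Hence $A^{(t)}\le2^{-t}+C\bar p+1/(4N)$. Either $A^{(t)}=0$, or $A^{(t)}\ge1/N$ and the last term is at most $A^{(t)}/4$. In both cases,
$$A^{(t)}\le\tfrac43\big(2^{-t}+C\bar p\big)\le2^{1-t}+e^{-(1-\varepsilon)\Gamma^2/8}.\qquad∎$$

### C.5 Proof of Proposition 3.6

Consider one machine, translated so that its data are $\mathcal N(0,1)$. Describe its cells by boundaries $b_1<\dots<b_{K-1}$, with $b_0=-\infty$ and $b_K=\infty$. For $g\sim\mathcal N(0,1)$, let $\mu(u,v)=\mathbb E[g\mid u<g<v]$. The population Lloyd map is
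$$\mathcal L(b)_k=\tfrac12\big(\mu(b_{k-1},b_k)+\mu(b_k,b_{k+1})\big).$$
An optimal $K$-level quantizer gives a fixed point $b^*$, with centers $c_1^*<\dots<c_K^*$. Let $g_0\in(0,1]$ be at most half the smallest gap between these centers.

**Population dynamics.** We have $\mu(u,v)\le u_++1$, so
$$(\mathcal L(b)_k)_+\le\tfrac12\big((b_{k-1})_++(b_k)_+\big)+1 .$$
A symmetric bound holds for the negative parts. These recursions are triangular with diagonal entries $1/2$. Starting from $\|b\|_\infty\le2K\Gamma$, the iterates therefore stay in $[-3K\Gamma,3K\Gamma]$, and they have size $O_K(1)$ after $O_K(\log\Gamma)$ steps.

Next, $\mu$ increases in both arguments, and
$$\frac{d}{ds}\,\mu(u+s,v+s)=1-\mathrm{Var}(g\mid u+s<g<v+s)<1 .$$
Comparing $b$ with $b^*\pm\|b-b^*\|_\infty\mathbf 1$ shows that on the bounded region just reached, $\mathcal L$ shrinks $\|b-b^*\|_\infty$ by a factor $\vartheta_K<1$. Thus $\|b-b^*\|_\infty\le\Gamma^{-2}$ from some step $L_0=O_K(\log\Gamma)$ onward. These conclusions persist if every step has a sufficiently small additive error.

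**Finite samples.** Suppose a round starts with increasing centers in $[-K\Gamma,K\Gamma]$ whose gaps are at least $g_0$. A step can at most halve the length of a bounded cell, because each new center lies in its old cell. All cells therefore have length at least $2^{-L_0}g_0$ up to step $L_0$, and afterwards they are close to the cells of $b^*$.

Consider all intervals and half-lines of at least this length whose finite endpoints lie in $[-3K\Gamma,3K\Gamma]$. By the uniform law of large numbers, their empirical masses and means converge uniformly to the population values. So, with probability tending to $1$, the analysis above holds on all $K$ machines for all such starting centers.

**Aggregation.** For $L>L_0$, machine $i$ ends the round with centers $\theta_i+c_k^*+O_K(\Gamma^{-2})$. Its cell proportions are within $O_K(\Gamma^{-2})$ of positive values that do not depend on $i$. Since $\sum_i\theta_i=0$, the aggregated centers are $c_k^*+O_K(1/\Gamma)$. They again satisfy the starting condition, so the conclusion holds in every round.

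Every point outside $[-\Gamma/4,\Gamma/4]$ is then assigned to one of the two extreme centers. Under any renaming, those two labels are correct for at most a fraction $2/K$ of the data. With probability tending to $1$, the interval contains at most a fraction $e^{-\Gamma^2/32}$ of the data. ∎
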